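# Round-by-Round Empiricist Learning on Social Networks Is Logarithmically Slow in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen (2022) studies individuals who meet repeatedly on a network, act in one of $R$ rounds per period, and learn to interpret their neighbors from empirical frequencies. This paper asks how fast their average loss, relative to a best reply, can be guaranteed to vanish. The guarantee must hold uniformly over environments whose arrival probabilities and signal qualities are bounded away from degenerate values. For $R\ge4$, and for rules that do not use data from later rounds to play earlier ones, the best guarantee is $(\log t)^{-1/(R-3)}$, up to an arbitrarily small change in the exponent. The lower bound holds on one network of $4R-4$ individuals, allows every smoothing schedule, and needs only one individual to be an empiricist. The upper bound holds on all networks. In contrast, a rate of order $\sqrt{\log t/t}$ is attained on clique trees by suitable empiricist rules, and on all networks by rules that discard old data.

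## 1 Introduction

People judge their friends' opinions by their track records. A track record is a good guide when the friend's behavior is stable. But friends also learn whom to trust, and each time they revise their views, part of their record goes out of date.

Nguyen (2022) models this situation. Every period brings a new state of the world, and information about it spreads through a network over $R$ rounds. An *empiricist* treats her surroundings as stationary and eventually trusts the frequencies she has observed. Nguyen argues, by induction on rounds, that empiricists with vanishing logit smoothing converge to individually optimal play on every network. The argument gives no rate. Since the rules are meant for individuals who know almost nothing about their environment, the natural strengthening is a rate that does not depend on the environment. An individual with stationary neighbors has one: her sampling error is of order $t^{-1/2}$.

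This paper shows that the best such rate for a network of learners is logarithmic, and finds its exponent. I measure performance by the time average of the largest gain available to any individual from switching to a best reply. A rate is *guaranteed* if, with probability close to one, it bounds this average at all late dates, uniformly over a compact class of nondegenerate environments. I consider *separable* rules, under which behavior in a round does not use observations made in later rounds of past periods. Nguyen identifies separation across rounds as the reason her induction works.

Theorem 1 is the lower bound. For each $R\ge4$ there is a network with $4R-4$ individuals and maximum degree four on which every rate $(\varepsilon_t)$ guaranteed by separable empiricist rules satisfies
$$\sum_t \frac{\varepsilon_t^{R-3}}{t}=\infty .$$
This excludes $(\log t)^{-\alpha}$ for every $\alpha>1/(R-3)$, and so excludes every polynomial rate. Only one designated individual has to be an empiricist. The others may use any separable rules, even rules designed for this network.

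Theorem 2 shows that the exponent is exact. For every $0<\alpha<1/(R-3)$, there are separable empiricist rules with logit smoothing that guarantee a rate of order $(\log t)^{-\alpha}$ on all networks. In terms of time, the best guarantee reaches $\varepsilon$ after roughly $\exp(\varepsilon^{-(R-3)})$ periods.

The reason is that changes in behavior accelerate as they pass through the network. An individual in round 2 who is nearly indifferent may discover her better action arbitrarily late, and must then move to it. To keep his loss below $\varepsilon$, a neighbor in round 3 may have to reverse his own behavior while hers moves by only $\varepsilon$. Each of rounds $3,\dots,R-1$ can multiply the speed of change by $1/\varepsilon$ in this way. Empirical frequencies move at bounded speed on the clock $\log t$, so an empiricist in round $R$ keeps up only if the original change has speed at most about $\varepsilon^{R-3}$ on that clock.

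Two further results locate the source of the delay. On clique trees, where Nguyen establishes efficiency of long-run play, suitable empiricist rules guarantee a rate of order $\sqrt{\log t/t}$ (Theorem 3). Separable rules that discard old data guarantee that rate on every network (Proposition 1). The slowdown thus comes from combining empiricism with cycles that are not cliques.

Slow convergence caused by long memory is known for fictitious play and related algorithms in other classes of games (Cai et al., 2024; Anagnostides et al., 2026). The bound here holds in a game of fixed size, covers arbitrary smoothing schedules, and is matched in the exponent.

Section 2 sets up the model and Section 3 defines the rules. Sections 4 and 5 give the lower and upper bounds. Section 6 presents the two fast rates. Section 7 discusses earlier work and Section 8 concludes. The Appendix contains the remaining proofs.

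## 2 Model

### 2.1 Objective environment

The environment is that of Nguyen (2022). There are $n$ individuals on a connected undirected network $G$, and $N_i$ denotes the neighbors of $i$. Each period has $R$ rounds and a fresh state $\theta$, uniform on $\{-1,1\}$. Individual $i$ has a private signal that equals $\theta$ with probability $q_i$, independently across individuals given $\theta$. It arrives in round $\tau_i\in\{1,\dots,R,\infty\}$, drawn from $H_i$ independently of everything else.

An individual chooses one action in $\{-1,1\}$ per period. She acts in the first round in which either her signal arrives or some neighbor acted in the preceding round. If neither happens, she acts in round $R$. Her *observation* is $h=(r,M,a,s)$. Here $r$ is her action round, $M\subseteq N_i$ is the set of neighbors who acted in round $r-1$, $a$ lists their actions, and $s$ is her signal, with $s=0$ if it has not arrived. Let $O_i$ be the finite set of her possible observations. She never observes the state.

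For $\kappa>0$, let $\mathcal E_\kappa(G,R)$ be the set of environments $(H,q)$ with
$$H_i(\tau)\ge\kappa\quad\text{and}\quad \tfrac12+\kappa\le q_i\le1-\kappa\qquad\text{for all } i,\tau .$$
Throughout, $\Lambda(z)=1/(1+e^{-z})$ and $\|\cdot\|$ is the maximum norm. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $G,R,\kappa$.

### 2.2 Strategies and losses

A *strategy* $x_i:O_i\to[0,1]$ gives the probability of action $1$ at each observation. Under a profile $x$, let $P_i(h\mid\theta;x)$ be the probability that $i$ observes $h$ in state $\theta$, and let $P_i(h;x)$ be its average over the two states. These are polynomials in $(H,q,x)$. For an observation in round $r$, they involve only other individuals' behavior in rounds before $r$.

Let $D_i(h;x)=\frac12[P_i(h\mid1;x)-P_i(h\mid-1;x)]$. The *loss* of $x$ is
$$\ell(x)=\max_i\sum_{h\in O_i}\Big[D_i(h;x)^+\,(1-x_i(h))+D_i(h;x)^-\,x_i(h)\Big].$$
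This is the most that any individual could add to her probability of matching the state by changing her own strategy. Let $x^*$ be the profile, defined round by round, in which everyone chooses the more likely state and breaks ties with a fair coin. It is the long-run play studied by Nguyen, and $\ell(x^*)=0$.

An individual has a *lone signal* if $M=\varnothing$ and $s\neq0$. A profile is *regular* if each individual follows a lone signal with a probability that is at least $1/2$ and does not depend on its sign. For regular profiles,
$$P_i(h\mid\theta;x)\ge\kappa^{2n}\qquad\text{for all } h\in O_i. \tag{1}$$
Indeed, $h$ can arise when the members of $M$ receive signals in round $r-1$, individual $i$ receives hers in round $r$ or never, and nobody else receives one.

### 2.3 Rules and guarantees

A *rule* for $i$ specifies her period-$t$ strategy $x_{it}$ as a function of her past observations $h_{i1},\dots,h_{i,t-1}$. It may depend on $G$, $R$ and $q_i$, but not on $H$ or on the qualities of others' signals.

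There is nothing to learn about a lone signal. I therefore assume that it is followed with a probability in $[1/2,1]$ that depends only on $i$, on $t$ and, continuously, on $q_i$. This holds for Nguyen's *smooth decision rules*, which choose action $1$ with probability $\Lambda((2b-1)/\eta_t)$. Here $b$ is the belief that $\theta=1$ and $\eta_t\to0$ is a given sequence.

Write $L_t=\ell(x_t)$ and $\bar L_t=\frac1t\sum_{t'\le t}L_{t'}$.

**Definition 1.** *(Guarantees) A profile of rules guarantees the nonincreasing positive sequence $(\varepsilon_t)$ on a class $\mathcal E$ if*
$$\lim_{T\to\infty}\ \sup_{E\in\mathcal E}\ {\Pr}^E\big(\bar L_t>\varepsilon_t\text{ for some }t\ge T\big)=0 .$$

## 3 Empiricist rules

Nguyen observes that an individual can recover her posterior from the unconditional distribution of her observations, because she knows the quality of her own signal. I use an explicit form of this inversion.

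Take $p\in[0,1]^{O_i}$ and $h=(r,M,a,s)$ with $M\ne\varnothing$. Put $p_\pm=p(r,M,a,\pm1)$ and $\mu=2q_i-1$, and define
$$\Delta_h(p)=\frac12\Big[\frac{p_+-p_-}{\mu}+\mu s\,(p_++p_-)\Big],\qquad Z_h(p)=\begin{cases}p(h)&s\neq0,\\ (p_++p_-)/2&s=0.\end{cases}$$
Let $m_h(p)$ be $\Delta_h(p)/Z_h(p)$ truncated to $[-1,1]$, or the sign of $\Delta_h(p)$ if $Z_h(p)=0$.

**Lemma 1.** *For every environment in $\mathcal E_\kappa(G,R)$, regular profile $x$, and round-$r$ observation $h$ with $M\neq\varnothing$,*
$$\big|m_h(p)-\mathbb E^x[\theta\mid h]\big|\le C\max_{h'\text{ in round }r}|p(h')-P_i(h';x)| .$$

*Proof.* Let $f_\theta$ be the probability in state $\theta$ that $i$ observes $(r,M,a)$ together with some signal. Then $P_i(h\mid\theta;x)$ equals $f_\theta(1+\mu s\theta)/2$ if $s\ne0$, and $f_\theta\Pr(\tau_i>r)/H_i(r)$ if $s=0$. At $p=P_i(\cdot\,;x)$ we have $p_++p_-=(f_1+f_{-1})/2$ and $p_+-p_-=\mu(f_1-f_{-1})/2$, so
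$$\Delta_h(p)=\tfrac14\big[f_1-f_{-1}+\mu s(f_1+f_{-1})\big]. \tag{2}$$
Bayes' rule gives $m_h(p)=\mathbb E^x[\theta\mid h]$ at this $p$. The bound follows because $\Delta_h$ and $Z_h$ are linear in the round-$r$ coordinates and $Z_h(P_i(\cdot\,;x))\ge\kappa^{2n}$. □

Let $\hat p_{it}$ be the empirical distribution of $i$'s observations before period $t$, with $\hat p_{i1}=0$. Let $\mathcal P_i$ be the set of distributions on $O_i$ that are consistent with her signal being conditionally independent of her neighbors' actions. Formally, $p\in\mathcal P_i$ if, for $M\neq\varnothing$ and $s\ne0$,
$$p(r,M,a,s)=\tfrac14\sum_\theta f_\theta(r,M,a)(1+\mu s\theta)$$
for some $f_\theta\ge0$ with $\sum_af_1(r,M,a)=\sum_af_{-1}(r,M,a)$. This set is convex and contains every $P_i(\cdot\,;x)$.

**Definition 2.** *(Empiricist rules) A rule for $i$ is empiricist if, for every infinite sequence of observations and every $\delta>0$, there is a $T$ with the following property. Suppose $t\ge T$, the current observation $h=h_{it}$ has $M\ne\varnothing$, $\operatorname{dist}(\hat p_{it},\mathcal P_i)\le1/T$, and $|\Delta_h(\hat p_{it})|\ge\delta$. Then $i$ plays the sign of $\Delta_h(\hat p_{it})$ with probability at least $1-\delta$.*

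This is implied by Nguyen's Definition 4 together with a smooth decision rule. Her definition makes beliefs concentrate on models close to the empirical frequencies. When $|\Delta_h|\ge\delta$, all such models give posteriors bounded away from $1/2$ on the same side, and smoothing eventually selects that side. Definition 2 is more permissive. It imposes nothing when the frequencies are far from $\mathcal P_i$, and it does not require beliefs to come from a network. Neither definition imposes a speed.

**Definition 3.** *(Separable rules) A rule is separable if, for each $t$ and $r$, its period-$t$ behavior in round $r$ depends on the past only through the dates and contents of observations made in rounds $1,\dots,r$.*

Nguyen's discussion of her Theorem 1 describes empiricist rules as using only round-$r$ data in round $r$, which is stronger. Her formal definition does not impose this, so I state separability as an assumption.

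## 4 A lower bound on the speed of learning

### 4.1 The result

**Theorem 1.** *For every $R\ge4$ there are a network $G_R$ with $4R-4$ individuals and maximum degree four, an individual $v_R$, and $\kappa>0$ such that the following holds. Suppose that all rules are separable and the rule of $v_R$ is empiricist. If the rules guarantee $(\varepsilon_t)$ on $\mathcal E_\kappa(G_R,R)$, then*
$$\sum_{t\ge1}\frac{\varepsilon_t^{R-3}}{t}=\infty .$$

Consequently, for each $b<R-3$ there are arbitrarily small $\varepsilon$ for which the guarantee is still above $\varepsilon$ at date $\exp(\varepsilon^{-b})$.

### 4.2 The network

The network has *deciders* $v_1,\dots,v_R$, *relays* $w_1,\dots,w_{R-1}$, and *outside sources* $c_2,\dots,c_R$ and $d_3,\dots,d_R$. The links are as follows:

- for $r\ge2$, $v_r$ is linked to $v_{r-1}$, $w_{r-1}$ and $c_r$;
- the relays form the path $w_1,\dots,w_{R-1}$;
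- for $r\ge3$, $d_r$ is linked to $c_r$.

The *strength* of a signal is $\log(q_i/(1-q_i))$. Let $\sigma_r=3^r$ and let $\gamma>0$ be small. The table gives the strengths and a baseline timing.

| Individual | Strength | Baseline arrival of the signal |
|---|---|---|
| $v_1$ | $\sigma_1$ | round 1 |
| $v_r$, $r\ge2$ | $\sigma_r$ | round $r$ with probability $1-\gamma$, otherwise never |
| $w_1$ | $1$ | round 1 |
| $w_r$, $r\ge2$ | $1$ | never |
| $c_2$ | $z_2=\sigma_1+1+g$ | round 1 |
| $c_r$, $r\ge3$ | $\sigma_{r-1}+2$ | round $r-1$ with probability $\pi_r$, otherwise never |
| $d_r$ | $\sigma_{r-1}$ | round $r-2$ |

The distribution $H_i$ is the baseline with probability $1-\nu$ and is uniform on $\{1,\dots,R,\infty\}$ with probability $\nu$. Under the baseline, $v_r$ and $w_r$ act in round $r$. For $r\ge2$, the decider $v_r$ hears from $v_{r-1},w_{r-1},c_r$, and the relay $w_r$ hears only from $w_{r-1}$.

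The probability $\pi_r$ tunes the reliability of $c_r$. Consider the pair $c_r,d_r$ in isolation. Suppose that both follow their own signals when they have them and that $c_r$ otherwise copies $d_r$. Given that $c_r$ acts in round $r-1$, she has a signal with probability
$$\chi_r=\frac{H_{c_r}(r-1)\Pr(\tau_{d_r}\ge r-2)}{H_{c_r}(r-1)\Pr(\tau_{d_r}\ge r-2)+\Pr(\tau_{c_r}\ge r)H_{d_r}(r-2)} .$$
Her action then has strength $z_r$, where
$$\Lambda(z_r)=\chi_r\Lambda(\sigma_{r-1}+2)+(1-\chi_r)\Lambda(\sigma_{r-1}).$$
The number $\chi_r$ is continuous in $(\pi_r,\nu)$, strictly increasing in $\pi_r$, and equal to $\pi_r$ at $\nu=0$. So for small $\nu$, each $z_r$ within $1/2$ of $\sigma_{r-1}+1$ corresponds to a unique $\pi_r$, which is continuous in $(z_r,\nu)$.

For $2\le r\le R-1$ define
$$\lambda_r=-\sum_\theta\theta\,\frac{\Lambda(\theta(\sigma_{r-1}+1))}{\Lambda(\theta\sigma_r)},\qquad \beta_r=-\sum_\theta\theta\,\frac{\Lambda(-\theta(\sigma_{r-1}+1))\,\Lambda(\theta\sigma_{r-1})}{\Lambda(\theta\sigma_r)} .$$
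In the second sum, the fraction at $\theta=1$ is $e^{-1-\sigma_r}$ times the fraction at $\theta=-1$. Hence $\beta_r>0$. Set
$$z_r=\sigma_{r-1}+1-\gamma(\lambda_{r-1}+\beta_{r-1}u_r),\qquad 3\le r\le R. \tag{3}$$
For fixed small $\gamma,\nu>0$, this defines a family of environments indexed by $g\in[-\gamma,\gamma]$ and by *thresholds* $u=(u_3,\dots,u_R)\in[0,1]^{R-2}$. The family lies in $\mathcal E_\kappa(G_R,R)$ for some $\kappa>0$.

### 4.3 Amplification across rounds

For $r\ge2$, the *critical observation* $h_r^*$ of $v_r$ is the following. She acts in round $r$ without a signal and hears from exactly $v_{r-1},w_{r-1},c_r$, who play $1,1,-1$. Write $\xi_r=x_{v_r}(h_r^*)$.

Until $v_r$ acts, the period unfolds as it would on the network with $v_r$ deleted. On that network, define two probabilities in state $\theta$:

- $A_r(\theta)$ is the probability that $v_{r-1}$ and $w_{r-1}$ both play $1$ in round $r-1$ and that $v_{r+1}$, if she exists, does not act before round $r$;
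- $B_r(\theta)$ is the probability that $c_r$ plays $-1$ in round $r-1$.

Deleting $v_r$ disconnects $c_r$ from the other neighbors of $v_r$, so
$$P_{v_r}(h_r^*\mid\theta;x)=\Pr(\tau_{v_r}>r)\,A_r(\theta)B_r(\theta). \tag{4}$$
For $r\ge3$, define $Y_r$ by
$$\log\frac{A_r(1)}{A_r(-1)}=\sigma_{r-1}+1-\gamma(\lambda_{r-1}+\beta_{r-1}Y_r). \tag{5}$$

The next lemma says that $v_r$ must compare $Y_r$ with her threshold very precisely, and that her response becomes the input of the next decider.

**Lemma 2.** *There are $\gamma,\nu,\bar\varepsilon,K>0$, depending only on $R$, such that the following hold for all $(g,u)$ and all regular $x$ with $\ell(x)\le\varepsilon\le\bar\varepsilon$.*

1) *If $g<-K\varepsilon$ then $\xi_2\ge0.9$. If $g>K\varepsilon$ then $\xi_2\le0.1$.*

2) *Let $3\le r\le R$. If $Y_r<u_r-K\varepsilon$ then $\xi_r\ge0.9$. If $Y_r>u_r+K\varepsilon$ then $\xi_r\le0.1$.*

3) *For $2\le r\le R-1$, $|Y_{r+1}-\xi_r|\le0.05$.*

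*Proof.* See Appendix A.1. □

*Proof sketch of Theorem 1.* Suppose the series converges, and divide time into geometrically growing blocks. Taking $g$ close to zero, with the appropriate sign, forces $\xi_2$ to move after any given date. Then $Y_3$ moves too.

Now draw the thresholds at random. By separability, the path of $Y_r$ is independent of $u_r$, so it cannot slow down selectively near $u_r$. In a block where losses are of order $\varepsilon$, the chance that $v_r$ may remain undecided is of order $\varepsilon$. After $R-3$ such steps, the number of blocks spent in transition is controlled by the tail of the series, and is therefore zero with high probability. The last decider must then reverse her behavior within two adjacent blocks, during which her empirical frequencies barely move. Appendix A.2 gives the full proof. □

## 5 A matching guarantee on all networks

An empiricist may use recent data, provided that her estimate stays close to the full record. Fix $\delta_t=1/\log\log(t+3)$. Given an estimate $p'_{it}$ and a smoothing sequence $\eta_t\to0$, define the *guarded rule* as follows.

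For each round $r$, let the round-$r$ coordinates of $\tilde p_{it}$ be those of $p'_{it}$ if they are all within $\delta_t$ of those of $\hat p_{it}$. Otherwise, let them be those of $\hat p_{it}$. At an observation with $M\ne\varnothing$, set
$$x_{it}(h)=\Lambda\big(m_h(\tilde p_{it})/\eta_t\big).$$
When $M=\varnothing$, use the known posterior mean in place of $m_h$. This is a smooth decision rule applied to the belief $(1+m_h)/2$.

Every guarded rule is empiricist. Indeed, $\|\tilde p_{it}-\hat p_{it}\|\le\delta_t$ on every history, and $m_h$ has the sign of $\Delta_h$ and absolute value at least $\min\{1,|\Delta_h|\}$. The two guarded rules used below are also separable.

**Theorem 2.** *Let $R\ge4$ and $0<\alpha<1/(R-3)$. Suppose everyone uses the guarded rule in which $p'_{it}$ is the empirical distribution of the last $\lfloor\sqrt t\rfloor$ periods (with $p'_{i1}=0$) and $\eta_t=(\log(t+2))^{-\alpha}$. Then, for every $G$ and $\kappa$, the rules guarantee $(2\eta_t)$ on $\mathcal E_\kappa(G,R)$. In each such environment, $x_t\to x^*$ almost surely.*

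*Proof sketch.* Play tracks the logit equilibrium with parameter $\eta_t$. On the clock $\log t$, the resulting distribution of observations moves at speed $O(\eta_t^{3-R}/\log t)$. This tends to zero for the stated $\alpha$. Recent and full frequencies therefore agree asymptotically, and the guard eventually stops binding. See Appendix A.3. □

## 6 Two routes to fast learning

Write $\omega_t=\sqrt{\log(t+2)/t}$.

### 6.1 Clique trees

A network is a *clique tree* if every cycle induces a complete subgraph. For $h=(r,M,a,s)$, let $-h=(r,M,-a,-s)$. A strategy is *symmetric* if $x_i(-h)=1-x_i(h)$ for all $h$.

Under symmetric play on a clique tree, an individual's strategy affects others only through her accuracy. A nearly indifferent individual can therefore reverse her behavior with almost no effect on anyone else, and amplification does not occur.

**Theorem 3.** *Let $G$ be a clique tree. Suppose everyone uses the guarded rule with $p'_{it}(h)=\frac12[\hat p_{it}(h)+\hat p_{it}(-h)]$ and $\eta_t=t^{-1/2}$. Then, for every $R$ and $\kappa$, the rules guarantee $(C\omega_t)$ on $\mathcal E_\kappa(G,R)$.*

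*Proof.* See Appendix A.4. □

### 6.2 Discarding old data

Separability alone is no obstacle to speed.

**Proposition 1.** *There are separable rules, using only $N_i$, $q_i$ and $R$, that guarantee $(C\omega_t)$ on $\mathcal E_\kappa(G,R)$ for every $G$ and $\kappa$.*

*Proof sketch.* Behavior in each round is revised on a fixed calendar. Data for a round are discarded whenever behavior in an earlier round is revised. Nested doubling calendars make the cost of these restarts a constant factor per round. See Appendix A.5. □

## 7 Literature review

The model, the inversion behind Lemma 1, and the properties of clique trees used for Theorem 3 are due to Nguyen (2022). Her Example 1 shows that, on a four-cycle, a change that costs one individual almost nothing can matter substantially to another. The network $G_R$ chains together effects of this kind. I do not use her convergence theorem.[^1]

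Definition 2 follows the asymptotically empirical and asymptotically myopic behavior of Fudenberg and Kreps (1993), and resembles the mean-based algorithms of Braverman et al. (2018). Benaïm and Faure (2013) show that smooth fictitious play has vanishing regret against the best fixed action under suitable polynomially decaying smoothing. The loss studied here is measured against a best reply to current behavior.

The closest lower bounds come from learning in games. Brandt et al. (2013) give exponential bounds for fictitious play, including in dominance-solvable games. Wu et al. (2021) show that dual averaging can be exponentially slow at iterated elimination, and that downweighting old data helps. Abernethy et al. (2026) obtain arbitrarily slow polynomial rates for fictitious play in zero-sum games. In potential games, Anagnostides et al. (2026) prove a bound exponential in the number of actions for follow-the-regularized-leader with power-law learning rates. They also prove a bound doubly exponential in the number of players for fictitious play. Cai et al. (2024) show that optimistic follow-the-regularized-leader with standard regularizers and constant step size has no game-independent last-iterate rate, even in $2\times2$ zero-sum games, and attribute this to a failure to forget.

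Those results concern specified update formulas and different games. Theorem 1 imposes no update formula, only separability and an asymptotic condition on one player. With Theorem 2, it identifies the best exponent that any choice of beliefs and smoothing in this class can achieve.

Several tools are borrowed. Players serve as comparators in the reductions of Daskalakis et al. (2009), and Bayesian agents serve as threshold gates in Hązła et al. (2021). The choice of $g$ is a standard two-point testing argument. Logit equilibrium for sequential games is due to McKelvey and Palfrey (1998), and Proposition 1 nests the usual doubling trick (Cesa-Bianchi and Lugosi, 2006).

Work on the speed of social learning, such as Dasaratha and He (2019) and Huang et al. (2024), concerns how quickly individuals who know their environment learn a single state. Here the state is redrawn each period, and it is the environment that is learned slowly.

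## 8 Conclusion

For separable empiricist rules and $R\ge4$, convergence on all networks can be made uniform over nondegenerate environments, but the critical rate is $(\log t)^{-1/(R-3)}$. Each additional round of diffusion lowers the exponent. Clique trees and forgetting each allow the square-root rate, up to a logarithm.

The lower bound is a worst-case statement. The bad environment depends on the date and involves near-indifference, so the theorem does not say that a typical environment is slow. I have not settled whether the critical exponent itself is attained. Nor have I settled what nonseparable rules can do. An early mover who learns her successors' thresholds from later rounds might slow down only near them, and so avoid much of the delay.

## A Appendix

### A.1 Proof of Lemma 2

*Part 3 and the choice of $\gamma,\nu,\bar\varepsilon$.* First take $\nu=0$ and $\ell(x)=0$. In this step the constants in $O(\cdot)$ depend only on $R$.

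At observations of positive probability, lone signals are followed and each relay copies her predecessor. Each $c_r$ follows her signal if she has one and otherwise copies $d_r$, so her action has strength $z_r$.

Let $F_r(\theta)$ be the probability that $v_r$ plays $1$, given $\theta$ and given that $w_1$ plays $1$. Then $F_1(\theta)=\Lambda(\theta\sigma_1)$. Suppose inductively that $F_{r-1}(\theta)=\Lambda(\theta\sigma_{r-1})+O(\gamma)$. Given $\theta$ and the action of $w_1$, the action $a$ of $v_{r-1}$, the action $a'$ of $c_r$, and the signal $s\in\{-1,0,1\}$ of $v_r$ are independent. When the relay plays $1$, the posterior log-odds of $v_r$ are therefore
$$1+a\sigma_{r-1}+a'(\sigma_{r-1}+1)+s\sigma_r+O(\gamma).$$

Since $\sigma_r\ge2\sigma_{r-1}+3$, for small $\gamma$ she follows her signal when she has one. Without a signal, she plays $1$ if $a'=1$ and plays $-1$ if $a=a'=-1$. The remaining case is $h_r^*$. Hence
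$$F_r(\theta)=(1-\gamma)\Lambda(\theta\sigma_r)+\gamma\big[\Lambda(\theta z_r)+\Lambda(-\theta z_r)F_{r-1}(\theta)\,\xi_r\big],$$
which continues the induction.

For $r\le R-1$ we have $A_{r+1}(\theta)=\Lambda(\theta)F_r(\theta)$. Using $z_r=\sigma_{r-1}+1+O(\gamma)$ and expanding the logarithm gives
$$\log\frac{A_{r+1}(1)}{A_{r+1}(-1)}=1+\sigma_r-\gamma(\lambda_r+\beta_r\xi_r)+O(\gamma^2).$$
By (5), $Y_{r+1}=\xi_r+O(\gamma)$. Fix $\gamma$ so small that this error is at most $0.025$ and $\gamma(|\lambda_r|+\beta_r)\le1/2$ for all $r$.

For $\nu$ in a small closed interval starting at zero, the tuples $(g,u,\nu,x)$ with $x$ regular form a compact set on which $\ell$ is continuous. Each $Y_{r+1}$ is continuous near every point with $\nu=\ell(x)=0$, because $A_{r+1}(\theta)>0$ there. If part 3 failed along a sequence with $\nu\to0$ and $\ell(x)\to0$, a limit point would contradict the bound $0.025$. So part 3 holds for some $\nu,\bar\varepsilon>0$. Fix them, and with them $\kappa$.

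*Parts 1 and 2.* By (1), all posterior log-odds are bounded, and at every observation $h$,
$$\ell(x)\ \ge\ c\,\big|\text{log-odds at }h\big|\cdot\Pr(\text{the less likely state is chosen}\mid h). \tag{6}$$
Thus lone signals are followed with probability $1-O(\ell(x))$.

Whenever $c_r$ hears from the leaf $d_r$, the latter has acted on a lone signal. If $c_r$ hears the action $a$ from $d_r$ and from nobody else, her log-odds are $s(\sigma_{r-1}+2)+a\sigma_{r-1}+O(\ell(x))$. By (6), she departs from the behavior defining $z_r$ with probability $O(\ell(x))$. So for all regular $x$ and all $r\ge2$,
$$B_r(\theta)=\bar\pi_r\,\Lambda(-\theta z_r)+O(\ell(x)). \tag{7}$$
Here $\bar\pi_r\ge\kappa^2$ is the probability that $c_r$ acts in round $r-1$ when $v_r$ is deleted. It depends on neither $x$ nor $\theta$.

By (3), (4), (5) and (7), the log-odds at $h_r^*$ are $\gamma\beta_{r-1}(u_r-Y_r)+O(\ell(x))$ for $r\ge3$. At $h_2^*$ all three neighbors have acted on lone signals, so the log-odds are $\sigma_1+1-z_2+O(\ell(x))=-g+O(\ell(x))$. Parts 1 and 2 now follow from (6) for large $K$. □

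### A.2 Proof of Theorem 1

Use the family of Lemma 2, and suppose that $\sum_t\varepsilon_t^{R-3}/t<\infty$. I show that the supremum in Definition 1 stays bounded away from zero. Write $\hat p_t$ and $\mathcal P$ for the objects belonging to $v_R$, and $\Delta$ for $\Delta_{h_R^*}$.

**Step 1: Constants.** For numbers $\bar A(1),\bar A(-1)\in[\kappa^{2n},1]$, let
$$\Phi(\bar A,u_R)=\tfrac14H_{v_R}(R)\,\bar\pi_R\big[\bar A(1)\Lambda(-z_R)-\bar A(-1)\Lambda(z_R)\big].$$
Both terms in the bracket are bounded below, so
$$|\Phi(\bar A,u_R)|\ge c\,\big|\log(\bar A(1)/\bar A(-1))-z_R\big|.$$
Since $z_R$ is affine in $u_R$ with nonzero slope, there is $\delta\in(0,1/2)$ such that, for every $\bar A$ and for $u_R$ uniform on any interval of length $0.1$ in $[0,1]$,
$$\Pr\big(|\Phi(\bar A,u_R)|<4\delta\big)\le1/12. \tag{8}$$

Let $t_k=\lceil(1+\rho)^k\rceil$, and let block $I_k$ consist of the periods in $(t_{k-1},t_k]$. Choose $\rho\in(0,1)$ so small that, for all large $k$ and on every history,
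$$|\Delta(\hat p_t)-\Delta(\hat p_{t_k})|\le\delta\qquad\text{for }t\in I_k\cup I_{k+1}. \tag{9}$$
This is possible because $\Delta$ is linear and $\|\hat p_t-\hat p_{t_k}\|\le2\rho$ for such $t$ and large $k$.

Put $e_k=\varepsilon_{t_k}$. For large $k$ we have $|I_k|\ge\rho t_k/2$. Monotonicity of $(\varepsilon_t)$ then gives $\sum_ke_k^{R-3}<\infty$. Set
$$K_1=8R/\rho,\qquad K_2=KK_1,\qquad K_3=240RK_2 .$$

**Step 2: A history after which empiricism holds uniformly.** Let $X_T$ be the set of infinite observation sequences of $v_R$ for which Definition 2 holds with this $T$ and the $\delta$ of Step 1. Each $X_T$ is closed in the compact space $O_{v_R}^{\mathbb N}$, and these sets cover the space. By the Baire category theorem, some $X_{T^*}$ contains every continuation of some finite sequence. Extend that sequence to a length $T_0\ge T^*$.

After this sequence, whatever follows, for all $t>T_0$:

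> (∗) If $\operatorname{dist}(\hat p_t,\mathcal P)\le1/T^*$, then $\Delta(\hat p_t)\ge\delta$ implies $\xi_R(t)\ge1/2$, and $\Delta(\hat p_t)\le-\delta$ implies $\xi_R(t)\le1/2$.

By (1), the sequence is part of a $T_0$-period history $\mathbf h$ of everyone's observations that has positive probability at $g=0$. Positivity does not depend on $u$, because $H$ has full support.

The probability of any finite history of observations is continuous in $(g,u)$. To see this, note that only $c_2$ has a signal quality that varies in the family, so along a given history everyone else's strategies are fixed. Moreover, $c_2$ is a leaf, so her action is observed only when she acts on a lone signal, where her behavior is continuous in $g$.

Thus there are $g_0,p_0>0$ such that $\mathbf h$ has probability at least $p_0$ for all $u$ and all $|g|\le g_0$. From now on, run the process from $\mathbf h$.

**Step 3: A random environment.** Take $l_0$ large. In particular, require that the blocks $k\ge l_0$ lie after $T_0$, satisfy the estimates of Step 1, and have $K_1e_k\le\bar\varepsilon$ and $K_2e_k<0.1$. Require also that the numbers
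$$W_r=K_3^{\,r-3}\sum_{k\ge l_0}e_k^{R-3},\qquad 3\le r\le R,$$
satisfy $W_R<1$.

For a given $g$, generate all periods after $T_0$ from primitive random draws that do not depend on $u$. In particular, when $c_r$ is assigned her baseline timing, let her signal arrive in round $r-1$ exactly when a uniform draw is at most $\pi_r$.

*Claim.* For $3\le r\le R$ and fixed primitive draws, the values of $A_r(\theta)$ and $Y_r$ in all periods after $T_0$ do not depend on $u_r,\dots,u_R$. The path of $\xi_2$ does not depend on $u$.

To prove the claim, vary $u_r,\dots,u_R$. No arrival in rounds $1,\dots,r-1$ changes, except that of $c_r$ in round $r-1$. I show by induction on periods that all observations in rounds up to $r-2$, and all round-$(r-1)$ observations of individuals other than $c_r$, are unchanged. If this holds for earlier periods, separability leaves current strategies unchanged for these individuals and rounds. Current play through round $r-2$ is then unchanged. So are the round-$(r-1)$ observations of everyone but $c_r$, which completes the induction.

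The probability $A_r(\theta)$ involves only strategies and arrival probabilities for rounds up to $r-1$, and does not involve $c_r$. This proves the first statement. The case $r=3$ of the induction proves the second.

Now consider two events. The first is that $\xi_2(t)\ge1/2$ in at least half of the periods of $I_{l_0}$. The second is that $\xi_2(t)\le1/2$ in at least half of them. At $g=0$, one of these has probability at least $1/2$. Call it $\mathcal I$.

- If $\mathcal I$ is the first event, take $g>0$ and $[J^-,J^+]=[0.15,0.45]$.
- If it is the second, take $g<0$ and $[J^-,J^+]=[0.55,0.85]$.

By continuity, choose $|g|\le g_0$ small enough that $\mathcal I$ has probability at least $1/3$.

Draw $u_3,\dots,u_R$ independently and uniformly from the middle third of $[J^-,J^+]$, which has length $0.1$. Let $Q$ be the joint law of the thresholds and the process. Let $\mathcal G_r$ be generated by all primitive draws and by $u_3,\dots,u_{r-1}$. By the claim, the paths of $A_r$ and $Y_r$ are $\mathcal G_r$-measurable. The threshold $u_r$ is independent of $\mathcal G_r$.

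Let $\Gamma$ be the event that $\bar L_t\le\varepsilon_t$ for all $t\ge t_{l_0}$. Call a period $t\in I_k$ *good* if $L_t\le K_1e_k$. On $\Gamma$, the total loss in $I_k$ is at most $t_ke_k$. So in each block $k\ge l_0$, the fraction of periods that are not good is at most $2/(\rho K_1)=1/(4R)$.

**Step 4: Amplification.** Let $\varphi_r=\frac12-\frac{r-2}{4R}$. An *$r$-swing* is a pair of blocks $l_0\le l\le l'$ such that

- $Y_r\le J^-$ in at least a fraction $\varphi_r$ of the periods of one block, and
- $Y_r\ge J^+$ in at least a fraction $\varphi_r$ of the periods of the other.

If $l=l'$, both conditions apply to that block. The *weight* of the swing is $\sum_{l<k<l'}e_k^{R-r}$. Let $\mathcal S_r\in\mathcal G_r$ be the event that some $r$-swing has weight at most $W_r$.

First, $\Gamma\cap\mathcal I\subseteq\mathcal S_3$. To see this, choose $l'>l_0$ with $K_2e_{l'}<|g|$. Suppose $g>0$. By part 3 of Lemma 2, $Y_3\ge0.45$ in at least a fraction $\varphi_3$ of $I_{l_0}$. By parts 1 and 3, $Y_3\le0.15$ in all good periods of $I_{l'}$. So $(l_0,l')$ is a 3-swing, and its weight is at most $W_3$. When $g<0$, the corresponding bounds are $Y_3\le0.55$ and $Y_3\ge0.85$.

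Next, for $3\le r\le R-1$,
$$Q\big((\Gamma\cap\mathcal S_r)\setminus\mathcal S_{r+1}\big)\le\frac1{12R}. \tag{10}$$
On $\mathcal S_r$, select the lexicographically first $r$-swing $(l,l')$ of weight at most $W_r$. Let $\tilde Y_k$ be the lower median of $Y_r$ over $I_k$. These objects are $\mathcal G_r$-measurable. Define
$$V=\sum_{l<k<l'}e_k^{R-r-1}\,\mathbf 1\{|\tilde Y_k-u_r|\le K_2e_k\}.$$
Given $\mathcal G_r$, the threshold $u_r$ has density at most $10$, so $\mathbb E_Q[V\mid\mathcal G_r]\le20K_2W_r$ on $\mathcal S_r$. Markov's inequality gives $Q(\mathcal S_r\cap\{V>W_{r+1}\})\le1/(12R)$. It remains to find, on $\Gamma\cap\mathcal S_r$, an $(r+1)$-swing of weight at most $V$.

Call block $k$ *low* if $Y_r<u_r-K_2e_k$ in at least a fraction $\varphi_r$ of its periods. Call it *high* if $Y_r>u_r+K_2e_k$ in at least that fraction. A block may be both. Since $K_2e_k<0.1$, one of $l,l'$ is low and the other is high.

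Choose a low block and a high block in $[l,l']$ that are as close as possible. Every block strictly between them is neither low nor high. Since $\varphi_r\le1/2$, such a block has $|\tilde Y_k-u_r|\le K_2e_k$, and so is counted in $V$.

Now discard the periods that are not good, and apply parts 2 and 3 of Lemma 2. In the low block, $Y_{r+1}\ge0.85\ge J^+$ in at least a fraction $\varphi_r-1/(4R)=\varphi_{r+1}$ of periods. In the high block, $Y_{r+1}\le0.15\le J^-$ in at least that fraction. The two blocks form an $(r+1)$-swing of weight at most $V$. This proves (10).

**Step 5: The empiricist cannot follow.** On $\mathcal S_R$, select the first $R$-swing $(l,l')$ of weight at most $W_R$. Each intermediate block has weight $1$ and $W_R<1$, so $l'\le l+1$. Since $\varphi_R>1/(4R)$, part 2 of Lemma 2 shows that on $\Gamma\cap\mathcal S_R$,
$$\xi_R(t)\ge0.9\ \text{ and }\ \xi_R(t')\le0.1\quad\text{for some }t,t'\in I_l\cup I_{l+1}. \tag{11}$$

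Let $\bar p_t\in\mathcal P$ be the average of $P_{v_R}(\cdot\,;x_{t'})$ over $T_0<t'<t$. By the Azuma–Hoeffding inequality and a union bound, if $l_0$ is large then, except with probability $1/12$,
$$\|\hat p_t-\bar p_t\|\le1/T^*\quad\text{and}\quad|\Delta(\hat p_t)-\Delta(\bar p_t)|\le\delta\qquad\text{for all }t>t_{l_0-1}. \tag{12}$$
The required size of $l_0$ does not depend on $(g,u)$.

Let $\bar A(\theta)$ be the average of $A_R(\theta)$ over the periods $T_0<t<t_l$. It is $\mathcal G_R$-measurable, and it lies in $[\kappa^{2n},1]$ by (1) and (4). So by (8), the event that $\mathcal S_R$ occurs and $|\Phi(\bar A,u_R)|<4\delta$ has probability at most $1/12$.

At $h_R^*$, equation (2) applies with $s=0$ and $f_\theta=H_{v_R}(R)A_R(\theta)B_R(\theta)$. Averaging over periods and using (7), we get on $\Gamma$, for large $l_0$,
$$|\Delta(\bar p_{t_l})-\Phi(\bar A,u_R)|\le Ce_l\le\delta .$$

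Outside the two exceptional events, this bound, (9) and (12) imply that $\Delta(\hat p_t)$ has constant sign and absolute value at least $\delta$ throughout $I_l\cup I_{l+1}$. By (∗), either $\xi_R\ge1/2$ throughout these blocks or $\xi_R\le1/2$ throughout. Either case contradicts (11). Hence $Q(\Gamma\cap\mathcal S_R)\le1/6$.

**Step 6: Conclusion.** Steps 4 and 5 give $Q(\Gamma\cap\mathcal I)\le\frac1{12}+\frac16=\frac14$, while $Q(\mathcal I)\ge\frac13$. So $Q(\Gamma^c)\ge1/12$, and the same bound holds for some fixed $u$. Multiplying by the probability of $\mathbf h$ gives
$${\Pr}^{(g,u)}\big(\bar L_t>\varepsilon_t\text{ for some }t\ge t_{l_0}\big)\ge p_0/12 .$$
The index $l_0$ can be arbitrarily large, and $p_0$ does not depend on it. Therefore $(\varepsilon_t)$ is not guaranteed. □

### A.3 Proof of Theorem 2

Constants here may also depend on $\alpha$. For $\eta\in(0,1]$, define the regular profile $x^\eta$ round by round through
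$$x_i^\eta(h)=\Lambda\big(\mathbb E^{x^\eta}[\theta\mid h]/\eta\big).$$
Since $y\Lambda(-y)\le1$ for $y\ge0$, we have $\ell(x^\eta)\le\eta$.

*Drift.* For every round-$r$ observation,
$$\Big|\frac{\partial x_i^\eta(h)}{\partial\log\eta}\Big|\le C\eta^{2-r}. \tag{13}$$
In round 1, the left side is $|y|\Lambda'(y)$ with $|y|\ge2\kappa/\eta$, which is $O(\eta)$. By (1), posterior means have bounded derivatives in $x$ on regular profiles. So if (13) holds before round $r\ge2$, the chain rule and $|y|\Lambda'(y)\le1$ bound the round-$r$ derivative by $1+C\eta^{-1}\eta^{3-r}$. This proves (13).

Let $P_i^t=P_i(\cdot\,;x^{\eta_t})$. It involves only behavior in rounds up to $R-1$. Hence, for $\sqrt t\le t'\le t$,
$$\|P_i^{t'}-P_i^t\|\le C\eta_t^{3-R}\log\frac{\eta_{t'}}{\eta_t}\le C(\log t)^{\alpha(R-3)-1}\log\frac t{t'} .$$
The average of $P_i^{t'}$ over the last $\lfloor\sqrt t\rfloor$ periods is therefore within $Ct^{-1/2}$ of $P_i^t$. Since $\sum_{t'\le t}\log(t/t')\le t$, the average over all past periods is within
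$$Ct^{-1/2}+C(\log t)^{\alpha(R-3)-1}=o(\delta_t)$$
of $P_i^t$.

*Tracking.* Consider the event that, for all $i$ and all $t\ge T_1$, both $\hat p_{it}$ and $p'_{it}$ are within $t^{-1/5}$ of the average of $P_i(\cdot\,;x_{t'})$ over their respective periods. By Azuma–Hoeffding, its probability tends to one as $T_1\to\infty$, uniformly over environments.

On this event, there are dates $T_1\le T_2\le\dots\le T_R$, depending only on $T_1,G,R,\kappa,\alpha$, such that
$$|x_{it}(h)-x_i^{\eta_t}(h)|\le C\eta_t^{-r}t^{-1/5}\qquad\text{for }h\text{ in round }r\text{ and }t\ge T_r. \tag{14}$$
When $M=\varnothing$ the difference is zero, which covers round 1. Suppose (14) holds before round $r$. Then, for $t'\ge T_{r-1}$, the round-$r$ coordinates of $P_i(\cdot\,;x_{t'})$ are within $C\eta_{t'}^{1-r}(t')^{-1/5}$ of those of $P_i^{t'}$.

By the drift estimates, for large $t$ and in those coordinates, $p'_{it}$ is within $C\eta_t^{1-r}t^{-1/5}$ of $P_i^t$, and $\hat p_{it}$ is within $o(\delta_t)$ of $P_i^t$. So the guard selects $p'_{it}$. Lemma 1 and the Lipschitz constant $1/(4\eta_t)$ of the decision rule give (14) for round $r$.

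Since $\ell$ is Lipschitz in $x$, it follows that $L_t\le(1+o(1))\eta_t$ uniformly on this event. Also $\frac1t\sum_{t'\le t}\eta_{t'}\sim\eta_t$. Thus $\bar L_t\le2\eta_t$ beyond a date that does not depend on the environment, which proves the guarantee.

*The limit.* Fix an environment. By induction on rounds, $x^\eta-x^*$ is exponentially small in $1/\eta$, with constants that depend on the environment. Indeed, if this holds before round $r$, the round-$r$ posterior means under the two profiles differ by an exponentially small amount. A nonzero limiting mean then gives an exponentially small probability of the other action. A zero limiting mean gives a probability exponentially close to $1/2$. Together with (14), this shows that $x_t\to x^*$ almost surely. □

### A.4 Proof of Theorem 3

A *conditioning set* of an individual specifies her round, the neighbors she hears from, and whether she has a signal. Her *accuracy* at that set is the conditional probability that her action equals $\theta$. Under a symmetric profile it is the same in both states.

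I use the following statement, which combines Lemmas 1, 3 and 4 of Nguyen (2022). Take a clique tree and a symmetric profile, and condition on $\theta$ and on a round-$r$ conditioning set of $i$. Then the observed neighbors' actions and $i$'s signal are independent. The probability that an observed neighbor is correct is a weighted average of that neighbor's accuracies at her round-$(r-1)$ conditioning sets, with weights that depend only on $G$ and $H$. Only behavior before round $r$ enters this statement, so symmetry is needed only in those rounds.

By Azuma–Hoeffding, with probability tending to one uniformly as $T_1\to\infty$, every $\hat p_{it}$ with $t\ge T_1$ is within $C\omega_t$ of the average of $P_i(\cdot\,;x_{t'})$ over $t'<t$. Work on this event. I show by induction on $r$ that, beyond a date $T_r$ that does not depend on the environment:

1) round-$r$ behavior is symmetric;

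2) round-$r$ observations contribute $O(\omega_t)$ to the loss;

3) every round-$r$ accuracy is within $O(\omega_t)$ of its value under $x^*$.

All three statements hold at observations with $M=\varnothing$, and hence in round 1.

Suppose they hold before round $r$. By the cited statement, the round-$r$ coordinates of $P_i(\cdot\mid\theta;x_t)$ are within $O(\omega_t)$ of those under $x^*$. Since $\frac1t\sum_{t'\le t}\omega_{t'}=O(\omega_t)$, the round-$r$ coordinates of $\hat p_{it}$ are eventually within $O(\omega_t)$ of $P_i(\cdot\,;x^*)$. That distribution is invariant under $h\mapsto-h$, so the same bound holds for $p'_{it}$.

The guard therefore eventually selects $p'_{it}$. Statement 1 follows from $m_{-h}(p'_{it})=-m_h(p'_{it})$. By Lemma 1, estimated posterior means are within $O(\omega_t)$ of the true means under $x_t$. Smoothing costs at most a further $\eta_t\le\omega_t$, which gives statement 2.

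Finally, the best attainable accuracy at a conditioning set is $\frac12\sum_h\max_\theta P_i(h\mid\theta;x)$, summed over that set, divided by the probability of the set. This probability does not depend on $x$ and is bounded below. So the best attainable accuracies under $x_t$ and $x^*$ differ by $O(\omega_t)$, and statement 3 follows from statement 2.

Thus $L_t=O(\omega_t)$ for $t\ge T_R$, and averaging gives the guarantee. □

### A.5 Proof of Proposition 1

Let $\Pi_1$ be the partition of time into a single interval. Obtain $\Pi_r$ by cutting each interval of $\Pi_{r-1}$ into consecutive pieces of lengths $1,1,2,4,\dots$ until it is exhausted. Every finite piece has length a power of two, so the cuts are exact.

Individuals always follow lone signals, and toss a fair coin when they have no information. For $r\ge2$, consider a piece $I\in\Pi_r$ with parent $I'\in\Pi_{r-1}$, and a round-$r$ observation $h$ with $M\neq\varnothing$. If $I$ is the first piece of $I'$, toss a fair coin at $h$. Otherwise, exactly $|I|$ periods of $I'$ precede $I$. Let $p$ be the individual's empirical distribution over those periods. Throughout $I$, play the sign of $m_h(p)$, breaking ties with a fair coin. This rule is separable.

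Behavior before round $r$ is constant on $I'$ and is determined at its start. Conditional on the history at that date, the indicators of round-$r$ observations are therefore independent and identically distributed across the periods of $I'$.

Suppose $I$ starts at date $t'$. By Hoeffding's inequality and Lemma 1, except with probability $C/(t')^2$, round $r$ contributes at most $C\sqrt{\log(t'+2)/|I|}$ to the loss in each period of $I$. For first pieces, which have length one, the bound is trivial. A union bound shows that it holds for all pieces starting at or after $T_1$, with probability tending to one uniformly as $T_1\to\infty$. Pieces starting before $T_1$ end before $2T_1$.

Cutting an interval of length $2^k$ multiplies the sum of the square roots of the lengths by
$$2^{-k/2}\Big(1+\sum_{0\le j<k}2^{j/2}\Big)<3 .$$
Apply this repeatedly to the initial interval $[1,2^k]$, where $t\le2^k<2t$. The pieces of $\Pi_r$ that meet $[1,t]$ then satisfy $\sum_I\sqrt{|I|}\le3^r\sqrt{2t}$. Summing over rounds gives
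$$\sum_{t'\le t}L_{t'}\le2T_1+C\sqrt{t\log(t+2)},$$
which proves the guarantee. □

[^1]: At exact ties, that theorem needs a further condition on the rules. Take two linked individuals with equal signal qualities and $R=2$, who use the posterior mean $m_h(\hat p_{it})$ and $\eta_t=1/t$. When a neighbor's action contradicts one's own signal, $(t-1)\Delta_h(\hat p_{it})$ is, up to a bounded term, a martingale with bounded increments and conditional variances bounded below. It is unbounded in both directions, so the mixed action has upper limit $1$ and lower limit $0$.
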